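\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,times,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hmu}{\widehat{\mu}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{The learning time of posterior sampling in tabular MDPs\\ has exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study episodic reinforcement learning with $S$ states, $A$ actions, a bounded horizon and an arbitrary prior on the transitions. We ask how many episodes posterior sampling (PSRL) needs before its Bayesian regret per episode becomes small. Optimistic algorithms need about $SA$ episodes, while the best known guarantee for PSRL requires $S^2A$. We show that the correct exponent of $S$ is $3/2$, when $A$ grows as a fixed power of $S$. For every fixed horizon and every $\eta>0$, the regret per episode vanishes after $S^{3/2+\eta}A$ episodes, uniformly over priors. Conversely, for every $\eta>0$ there are a constant horizon and a prior under which the regret is linear for $S^{3/2-\eta}A$ episodes.
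\end{abstract}

\section{Introduction}
The Bayesian episodic reinforcement learning problem is the following. There are $S$ states, $A$ actions and $H$ stages. We call a triple $x=(h,s,a)\in[H]\times[S]\times[A]$ a \emph{row}, and we write $N=SAH$. Each row has a known reward $r_x\in[0,1]$ and an unknown distribution $P_x$ of the next state. The family $P=(P_x)$ is drawn from a known prior, which may correlate the rows in any way. Every episode starts from the same state. At stage $h$ of episode $j$ the agent is in a state $s_{j,h}$, selects a row $x_{j,h}$ by choosing an action, and observes $s_{j,h+1}\sim P_{x_{j,h}}$. Let $V=(V_h)$ be the optimal value function of $P$, with $V_{H+1}=0$. Let $\pi$ be the policy computed from $P$ by backward induction, with a fixed measurable rule for ties. The Bayesian regret after $K$ episodes is
$$\BR_K=\E\sum_{j=1}^K\Big(V_1(s_{j,1})-\sum_{h=1}^H r_{x_{j,h}}\Big).$$
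Posterior sampling for reinforcement learning, or PSRL \citep{Tho33,Str00}, draws a model $P^{(j)}$ from the posterior at the start of episode $j$ and follows the policy computed from $P^{(j)}$. We denote by $\BR^*_K$ the supremum of its Bayesian regret over rewards, priors and rules for ties.

In multi-armed bandits posterior sampling is minimax optimal up to a logarithm, for every prior and at every sample size \citep{RVR14}. In episodic problems the minimax regret is $\min\{HK,\sqrt{SAH^3K}\}$ up to logarithms \citep{DMKV21,ZCLD24}. With a bounded horizon, an optimistic algorithm therefore starts to learn after about $SA$ episodes.

Less is known about PSRL. For bounded $H$, \citet{ORVR13} proved that $\BR^*_K=\widetilde O(S\sqrt{AK})$. \citet{OVR17} gave a bound of order $\sqrt{SAK}$ for independent Dirichlet priors, and \citet{MPSA23} obtained this rate for large $K$ under independence and consistency assumptions. For arbitrary priors the best result is that of \citet{GH26},
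$$\BR^*_K=\widetilde O\big(\sqrt{SAH^3K}+S^2AH^2\big).$$
They point out that small values of $K$ are the only remaining gap with the minimax rate. Indeed, both bounds for arbitrary priors are vacuous when $K\le S^2A$. The time at which PSRL starts to learn is thus only known to lie between $SA$ and $S^2A$.

We determine the exponent of this time. Let $A=\lceil S^a\rceil$ for a fixed $a>0$, and let $\alpha_H$ be the infimum of the numbers $\alpha$ such that $\sup_{K\ge S^\alpha A}\BR^*_K/K\to0$ as $S\to\infty$. We prove that
$$\alpha_H\le\frac32\ \text{ for every }H,\qquad\text{and}\qquad\lim_{H\to\infty}\alpha_H=\frac32 .$$
The upper bound is in Section \ref{sec:upper} and the lower bound is in Section \ref{sec:lower}.

The following informal computation is a guide to both proofs. Suppose that the policy is spread over $w$ rows, each observed $n$ times, whose next states cover a set of $m$ states. A posterior sample of this set contains the $wn$ observed states, and otherwise it may meet the true set only by chance. The agent then lands where its model predicted with probability about $wn/m+m/S$. For the worst $m$ this is of order $\delta=\sqrt{wn/S}$. If the agent gives up whenever it lands elsewhere, the rows of the next stage are observed only $n\delta$ times. On the other hand, the sampled values can fit $wn$ observations only if about $wn$ later rows are uncertain. One stage thus maps $(n,w)$ to $(n\delta,wn)$, and this squares the quantity $n^2w/S$. Starting from $w=1$ and $n=K/(SA)$, the critical value is $K=S^{3/2}A$.

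Our constants depend on $H$, and we do not determine the learning time when $H$ grows with $S$. We also leave open how fast $\BR^*_K/K$ approaches the minimax rate once learning has started.

\section{Upper bound for arbitrary priors}\label{sec:upper}
This section is devoted to the following guarantee.

\begin{theorem}\label{th:upper}
For every $H\ge1$ and $\eta\in(0,1)$ there are $C,c>0$ such that, whenever $A\le S^{1/\eta}$ and $K\ge S^{3/2+\eta}A$,
$$\BR^*_K\le C\exp\big(-c\sqrt{\log S}\big)\,K .$$
\end{theorem}

The proof starts from the regret decomposition of \citet{ORVR13}. It controls the changes of the posterior by an entropy, in the spirit of \citet{RVR16}. In Step 3 we condition on the samples of later stages and take a union bound over visit counts, a technique due to \citet{ZCLD24}.
\medskip

\begin{proof}
There are six steps, preceded by some conventions. We may assume that $S$ is sufficiently large. Set
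$$R=\big\lceil\exp(\sqrt{\log S})\big\rceil,\qquad \zeta=R^{-1/4},\qquad D=4H+4 .$$
After any episode PSRL continues as PSRL for the current posterior, so $\BR_K^*$ is subadditive in $K$. It is therefore enough to prove the bound when $K$ is the smallest multiple of $R^D$ above $S^{3/2+\eta/2}A$. In particular $\log(NK)=O(\log S)$.

A number is \emph{large} if it is at least $S^c$ for a constant $c>0$. A nonnegative random variable is \emph{negligible} if its expectation is $O(R^{-c})$ for a constant $c>0$. Dividing by $R^{O(1)}$ preserves the first property, and multiplying by $(\log S)^{O(1)}$ preserves the second. The constants in each conclusion depend only on $H$, $\eta$ and the constants in its hypotheses.

We write $\mu f=\sum_s\mu(s)f(s)$. For a row $x$ of stage $h$, an expression such as $P_xV$ means $P_xV_{h+1}$. A measure on the states of stage $h$ is also viewed as a measure on rows, through $s\mapsto(h,s,\pi_h(s))$. Finally, the $i$th visit to $x$ returns $Y_{x,i}$, where given $P$ the variables $Y_{x,i}\sim P_x$ are independent.

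\step{Step 1: the predictive model.}
Let $\cF_j$ be generated by the observations before episode $j$, and let $q_{j,x}=\E(P_x|\cF_j)$. For $x$ of stage $h$, let $q^+_{j,x}$ be the posterior mean of $P_x$ just before the $h$th transition of episode $j$. Given the observations up to that moment, $P$ and $P^{(j)}$ are independent. Hence, given these observations and $P^{(j)}$, the next state has law $q^+_{j,x_{j,h}}$.

Put $\mathsf h^2(p,p')=\sum_s(\sqrt{p(s)}-\sqrt{p'(s)})^2$, which is at most $\mathrm{KL}(p\|p')$. The expected divergence of a posterior mean from an earlier one equals the expected decrease of its entropy. Therefore
\begin{equation}\label{eq:drift}
\E\sum_{j}\sum_x\mathsf h^2(q^+_{j,x},q_{j,x})\le N\log S .
\end{equation}

Let $\nu_{j,h}$ be the law of the state at stage $h$ when the true optimal policy $\pi$ is run in the kernel $q_j$. Let $f_j\in[0,1]^S$ be a function of $P$ and of the observations in $\cF_j$, and let $f'_j$ be the same function with $P^{(j)}$ in place of $P$. We claim that each of the two quantities
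\begin{equation}\label{eq:compare}
\E\sum_j\nu_{j,h}f_j\qquad\text{and}\qquad\E\sum_jf'_j(s_{j,h})
\end{equation}
is at most a constant times the other, plus $O(N\log S)$. They are equal for $h=1$, since $P$ and $P^{(j)}$ have the same law given $\cF_j$. To pass from $h$ to $h+1$, apply the claim to the function $x\mapsto q_{j,x}f_j$. Then exchange $q_j$ and $q_j^+$ using \eqref{eq:drift} and the inequality $pf\le2p'f+2\mathsf h^2(p,p')$, which holds for $f\in[0,1]^S$.

Let $V^{(j)}$ be the optimal value function of $P^{(j)}$. It has the same law as $V$, so telescoping its Bellman equation along the trajectory gives
$$\BR_K=\E\sum_{j,h}\big(P^{(j)}_{x_{j,h}}-q^+_{j,x_{j,h}}\big)V^{(j)} .$$
By \eqref{eq:drift}, the Cauchy--Schwarz inequality and $\|p-p'\|_1\le2\mathsf h(p,p')$, replacing $q_j^+$ by $q_j$ costs $O(\sqrt{KN\log S})$. Let $\Delta_j(x)=((P_x-q_{j,x})V)_+$. From now on $k$ is uniform on $[K]$ and independent of everything else. The comparison \eqref{eq:compare} yields
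\begin{equation}\label{eq:regret}
\frac{\BR_K}{K}=O\Big(\sum_{h=1}^H\E\,\nu_{k,h}\Delta_k+\sqrt{\frac{N\log S}{K}}\Big).
\end{equation}
It remains to show that $\nu_{k,h}\Delta_k$ is negligible.

\step{Step 2: windows and sources.}
Follow the posterior mean $q_x$ of $P_x$ after each transition. The row $x$ \emph{moves} when $q_x$ is at $\ell_1$ distance more than $\zeta$ from its value at the previous move, or at time zero if there was none. In the same way, the pair $(x,s)$ \emph{moves} when $q_x(s)+S^{-2}$ has changed by a factor more than $2$. If $q$ and $q'$ come from a period without a move of $x$, respectively of $(x,s)$, then
\begin{equation}\label{eq:quiet}
\|q_x-q'_x\|_1\le2\zeta,\qquad\text{respectively}\qquad q_x(s)\le4q'_x(s)+3S^{-2}.
\end{equation}

The negative entropy of $q_x$ and $-\log(q_x(s)+S^{-2})$ are convex functions of a martingale, with range $O(\log S)$. At a move the corresponding Bregman divergence is $\Omega(\zeta^2)$. So after any stopping time the conditional expected number of further moves is at most an integer $M=O(\zeta^{-2}\log S)$. By repeated use of Markov's inequality, $2Mi$ moves occur with probability at most $2^{-i}$. With probability at least $1-1/S$, every row and every pair thus moves at most $R^{2/3}$ times.

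For $d\le D$, cut $[K]$ into $R^d$ equal intervals, the \emph{windows of level $d$}, and let $I_d$ be the one containing $k$. A random object has \emph{level $d$} if it depends on $k$ only through $I_d$. It may depend on $P$ and on the entire run. Given these and $I_d$, the window $I_{d+1}$ is uniform among $R$ possibilities, which has two consequences.
\begin{itemize}
\item[(W1)] A monotone function $I_d\to[0,H]$ of level $d$ has negligible oscillation on $I_{d+1}$.
\item[(W2)] A measure of level $d$ and mass at most $1$, on rows or on pairs, gives negligible mass to those that move during $I_{d+1}$.
\end{itemize}

A \emph{source of rate $n$} at stage $h\le H+1$ is a measure $\rho$ on $[S]$, of level $4h$ and mass at most $1$, with two properties. First, given $I_{4h}$, it is determined by $P$ and the observations before this window. Second,
$$\sum_s\Big(\rho(s)-\frac{K}{nN}\min_{j\in I_{4h}}\nu_{j,h}(s)\Big)_+\quad\text{is negligible.}$$
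Rates are deterministic and will always be large. For a source at stage $h\le H$ we use the following notation. For $0\le i\le4$ let $J_i=I_{4h+i}$, and let $k_i$ be the first episode of $J_i$. Let $b=\lfloor n/R^{D+1}\rfloor$. Let $c_x$ be the number of visits to $x$ in the episodes $[k_1,k_2)$. Let $\hP_x$ be the empirical law of the corresponding next states if $c_x\ge b$, and let $\hP_x=0$ otherwise. We need three facts.
\begin{itemize}
\item[(S1)] \emph{If $U_j$ are $\cF_j$-measurable sets of rows with $\E\sum_j\one\{x_{j,h}\in U_j\}\le Nn/R$, then $\rho(U_k)$ is negligible.}

Indeed, \eqref{eq:compare} gives $\frac{K}{nN}\E\,\nu_{k,h}(U_k)=O(1/R)$.

\item[(S2)] \emph{Call $x$ regular if it is visited at least $b$ times in $J_4$ and at most $c_x$ times in $J_2$, which implies $c_x\ge b$. The other rows have negligible $\rho$-mass.}

For the first condition apply (S1) to the rows visited fewer than $b$ times so far in the current window of level $4h+4$. If the second condition fails, then one plus the number of visits since $k_1$ at least doubles during $J_2$. For each row this happens in at most $\log_2(K+1)$ of the $R$ subwindows of $J_1$.

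\item[(S3)] \emph{The measure $\rho'=\sum_x\rho(x)q_{k_1,x}$ is a source of rate $n/4$ at stage $h+1$, and $\|\rho'-\sum_x\rho(x)q_{k,x}\|_1$ is negligible.}

By (W2) and \eqref{eq:quiet}, $\sum_x\rho(x)\|q_{k_1,x}-q_{k,x}\|_1$ is negligible. Let $\rho^-$ be the minimum of $\rho$ and $\frac K{nN}\min_{j\in J_0}\nu_{j,h}$. By \eqref{eq:quiet},
$$\frac{4K}{nN}\min_{j\in J_4}\nu_{j,h+1}(s)\ \ge\sum_{x:\ (x,s)\text{ does not move in }J_4}\rho^-(x)\big(q_{k,x}(s)-3S^{-2}\big).$$
The right side is at negligible $\ell_1$ distance from $\rho'$, by (W2) applied to $\rho(x)q_{k_1,x}(s)$.
\end{itemize}

\step{Step 3: empirical values cannot overfit many rows.}
The first episodes of the windows of level $D$ are called \emph{checkpoints}. Let $\mathcal E_{j,x}$ be the set of empirical laws of $x$ between two checkpoints that are at most $j$, keeping only those based on at least $R$ visits. A \emph{hint} is an array $u=(u_h(s))$ with values in $[0,H]\cap R^{-1}\Z$. Its \emph{size} is its number of nonzero entries, and it is \emph{valid} if $u\le V$. Define $g^{j,u}_{H+1}=0$ and
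$$g^{j,u}_h(s)=\max\Big(\{u_h(s)\}\cup\big\{r_x+p\,g^{j,u}_{h+1}:\ x=(h,s,a),\ a\in[A],\ p\in\mathcal E_{j,x}\big\}\Big).$$
This function is $\cF_j$-measurable, takes values in $[0,2H]$, and is nondecreasing in $j$ and in $u$. Apply Hoeffding's inequality to every block of at least $R$ consecutive variables among $Y_{x,1},\dots,Y_{x,K}$, and then use backward induction. With probability at least $1-1/S$, for all $j$, $x$, $p\in\mathcal E_{j,x}$ and valid $u$,
\begin{equation}\label{eq:valid}
|(p-P_x)V|\le\zeta\qquad\text{and}\qquad g^{j,u}\le V+H\zeta .
\end{equation}

Let $\rho$ be a source of large rate $n$ at stage $h\le H$, with $\rho\le1/w$ for a deterministic $w\ge1$. We claim that
\begin{equation}\label{eq:overfit}
\max_{u\text{ of size}\,\le\,wb/R}\ \sum_x\rho(x)\big|(\hP_x-q_{k,x})g^{k,u}\big|\quad\text{is negligible.}
\end{equation}
Fix the window $J_2$. At the start of each episode $j\in J_2$, repeat the following operation as long as possible, making choices by a fixed rule. Find a hint $u$ of size at most $wb/R$ and a batch of at least $\zeta w$ unmarked rows of stage $h$ that satisfy $c_x\ge b$ and $|(\hP_x-q_{j,x})g^{j,u}|\ge\zeta$. Mark these rows. For each of them set $f_x=\pm g^{j,u}_{h+1}$, with the sign that gives $(\hP_x-q_{j,x})f_x\ge\zeta$. Summing over all marked rows, let
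$$Z=\sum c_x,\qquad \Sigma=\sum c_x(\hP_x-P_x)f_x .$$
The choices made in episode $j$ are $\cF_j$-measurable, so the tower rule gives $\E\Sigma\ge\zeta\,\E Z$.

A \emph{configuration} lists the visit counts of all rows at all checkpoints, together with the episode, hint, rows and signs of each batch. The number of configurations with $i$ marked rows is at most
$$\exp\Big(O(NR^D\log S)+i\cdot O\Big(\big(1+\tfrac{b}{\zeta R}\big)\log S\Big)\Big).$$
Fix a configuration, and condition on $P$ and on the variables $Y$ of the stages after $h$. The functions $f_x$ that it defines are then deterministic, and the corresponding $\Sigma$ is a sum of $Z\ge bi$ independent centered terms of range $2H$. With $\beta=\zeta/(2H^2)$, Hoeffding's lemma gives
$$\E\exp\big(\beta(\Sigma-\zeta Z/2)\big)\le\exp(-\beta\zeta bi/4).$$
Now $\beta\zeta b$ is of order $bR^{-1/2}$, which dominates $(1+bR^{-3/4})\log S$. We sum over configurations and apply Jensen's inequality. For the configuration that actually occurs this yields $\E(\Sigma-\zeta Z/2)=O(\zeta^{-1}NR^D\log S)$, and hence $\E Z\le NR^{D+1}$.

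Let $U_j$ be the set of rows marked so far in the current window of level $4h+2$ that have been visited at most $c_x$ times so far in that window. The expected total number of visits to these sets is at most $2NR^{2D+1}\le Nn/R$. By (S1) and (S2), the rows that are marked by episode $k$ or have $c_x<b$ carry negligible mass. For any hint of the allowed size, fewer than $\zeta w$ of the other rows have a deviation of at least $\zeta$, and their mass is at most $\zeta$. This proves \eqref{eq:overfit}.

\step{Step 4: the induction.}
For a measure $\rho$ at stage $h$, let
$$\phi_{j,\kappa}(\rho)=\min\big\{\rho\,(V_h-g_h^{j,u})_+:\ u\text{ valid, of size at most }\kappa\big\}.$$
We prove the following two statements for all sources $\rho$ of large rate $n$ at stage $h$, and all deterministic $\kappa$ and $w$.
\begin{itemize}
\item[$(\mathrm A_h)$] If $\kappa$ and $n^2\kappa/S$ are large, then $\phi_{k,\kappa}(\rho)$ is negligible.
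\item[$(\mathrm B_h)$] If $w\ge1$, $\rho\le1/w$ and $n^2w/S$ is large, then $\rho\Delta_k$ is negligible.
\end{itemize}
Statement $(\mathrm A_{H+1})$ is trivial. Steps 5 and 6 derive $(\mathrm B_h)$ from $(\mathrm A_{h+1})$. Here we derive $(\mathrm A_h)$ from $(\mathrm B_h)$ and $(\mathrm A_{h+1})$.

Let $w=\kappa/2$. At most $w$ states have $\rho(s)>1/w$. On them we use the hint $u_h(s)=\lfloor RV_h(s)\rfloor/R$, which leaves an error of at most $1/R$. We may thus assume that $\rho\le1/w$, with $w$ entries of the hint still available. By (S3) and $(\mathrm A_{h+1})$ there is a valid $u$ of size at most $w$ such that, for $g=g^{k,u}$, the sum $\sum_x\rho(x)q_{k,x}(V-g)_+$ is negligible. If $x=(h,s,\pi_h(s))$ is regular, then $\hP_x\in\mathcal E_{k,x}$, and so
$$V_h(s)-g_h(s)\le P_xV-\hP_xg\le\Delta_k(x)+q_{k,x}(V-g)_++|(q_{k,x}-\hP_x)g| .$$
We conclude by $(\mathrm B_h)$, \eqref{eq:overfit} and (S2).

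\step{Step 5: two sources at the next stage.}
Let $\rho$ be as in $(\mathrm B_h)$. Discard the states of mass at most $1/(RS)$, and group the others into $O(\log S)$ classes on which $1/w'<\rho\le2/w'$, with $w'\ge w$. Treating each class separately, we may assume that $\rho=\frac1w\one_X$ for a set $X$ of at most $w$ rows. Define
$$\mu=\frac1w\sum_{x\in X}P_x,\qquad\hmu=\frac1w\sum_{x\in X}\hP_x,\qquad\delta=\min\Big\{1,\sqrt{\frac{wb}{S}}\Big\},\qquad L=\Big\{s:\mu(s)<\frac1{\delta S}\Big\}.$$
Note that $\delta\ge S^{-1/2}$. Also $b\delta$ is large, because $(b\delta)^2=\min\{b^2,\,b\cdot b^2w/S\}$. The aim of this step is to show that
\begin{equation}\label{eq:leak}
\mu\one_L\ \text{ and }\ \hmu\one_{L^c}\ \text{ are sources of rate }\frac{n\delta}{2R}\text{ at stage }h+1 .
\end{equation}
Both measures have the required measurability. To treat them together, let $(\sigma,\tau,\gamma)$ be either $(\mu\one_L,\frac1S\one,1)$ or $(\hmu\one_{L^c},\delta\hmu,\delta)$. In both cases $\delta\sigma\le\tau$, and $\tau$ has mass at most $\gamma$. Write $\sigma(s)=\ell(s)\mu(s)$. With probability at least $1-1/S$ we have, for a deterministic $\Lambda=O(\log^2S)$,
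\begin{equation}\label{eq:density}
\ell\le\Lambda/\gamma,\qquad\text{and}\qquad P_x\ell\le\Lambda\ \text{ for all }x\in X .
\end{equation}
In the first case $\ell=\one_L$ and this is clear. In the second case, condition on $k$, $P$ and $\cF_{k_1}$. For $0\le i\le\lceil\log_2K\rceil$, define $\hmu_i$ like $\hmu$, but using the next $2^ib$ variables $Y_{x,\cdot}$ of every $x\in X$. Then $\hmu\le2\sum_i\hmu_i$. For a fixed $f\in[0,1]^S$, Chernoff's bound gives $\hmu_if\le2\mu f+t/(wb)$ with probability at least $1-e^{-t}$. Take $t=O(\log S)$. The indicators of single states give the first part of \eqref{eq:density}, since $1/(wb)\le\mu(s)/\delta$ outside $L$. The functions $f=P_x/(w\mu)$, which lie in $[0,1]$ and have $\mu f=1/w$, give the second part.

Let $X'$ consist of the rows of $X$ with $\min_{j\in J_0}\nu_{j,h}(x)\ge nN/(2Kw)$. Since $\rho$ is a source, $|X\setminus X'|/w$ is negligible. For $j\in J_3$ put
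$$\underline q_{j,x}(s)=\min_{k_3\le i\le j}q_{i,x}(s),\qquad\lambda_j=\frac1w\sum_{x\in X'}\underline q_{j,x},\qquad\text{and let}\quad F=\big\{s:\lambda_{k_4}(s)<\tau(s)/R\big\}.$$
We show that $\sigma(F)$ is negligible, by counting transitions into $F$ in two ways. For $j\in J_4$ let
$$F_{j,x}=\big\{s\in F:\ q^+_{j,x}(s)\le4\underline q_{k_4,x}(s)+3S^{-2}\big\}.$$
A \emph{trial} is one of the first $b$ visits during $J_4$ to a row $x\in X'$. It is a \emph{hit} if the next state lies in $F_{j,x}$, where $j$ is the current episode. Let $W$ be the number of hits. By construction,
$$\sum_{\text{trials}}q^+_{j,x}(F_{j,x})\le wb\big(4\lambda_{k_4}(F)+3/S\big)\le5wb\gamma/R .$$

Fix $k$, and replace $(X,X')$ for a moment by a deterministic pair of sets. Then $F_{j,x}$ is determined by the observations before the trial. The conditional probability of a hit is $q^+_{j,x}(F_{j,x})$ given these observations, and it is $P_x(F_{j,x})$ if $P$ is given as well. A Bernoulli variable $\xi$ with mean $p$ satisfies $\E e^{\xi}\le e^{2p}$ and $\E e^{-\xi}\le e^{-p/2}$. The two resulting supermartingales show that, with probability at least $1-2e^{-t}$,
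$$W\le2\sum_{\text{trials}}q^+_{j,x}(F_{j,x})+t\qquad\text{and}\qquad\sum_{\text{trials}}P_x(F_{j,x})\le2W+2t .$$
There are at most $(N+1)^{2w}$ pairs of sets, so we can take a union bound with $t=O(w\log S)$. Since $b\gamma$ is large, the actual pair satisfies, with probability at least $1-1/S$,
\begin{equation}\label{eq:hits}
\sum_{\text{trials}}P_x(F_{j,x})=O(wb\gamma/R).
\end{equation}

We now split $\sigma(F)=\frac1w\sum_{x\in X}\sum_{s\in F}P_x(s)\ell(s)$ into three parts.
\begin{itemize}
\item The rows that are outside $X'$ or not regular contribute at most $\Lambda$ times their $\rho$-mass, by \eqref{eq:density}. This is negligible.
\item The pairs $(x,s)$ that move during $J_3$ contribute a negligible amount by (W2), because the measure $\frac1wP_x(s)\ell(s)$ on $X\times[S]$ has level $4h+2$.
\item For any remaining pair, $x$ has $b$ trials, and by \eqref{eq:quiet} we have $s\in F_{j,x}$ in each of them. By \eqref{eq:density} and \eqref{eq:hits}, these pairs contribute $O(\Lambda/R)$.
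\end{itemize}
So $\sigma(F)$ is negligible.

Finally consider $\psi(j)=\sum_s(\sigma(s)-\frac R\delta\lambda_j(s))_+$ for $j\in J_3$. It has level $4h+3$, it is nondecreasing, and $\psi(k_4)\le\sigma(F)$ because $\delta\sigma\le\tau$. By (W1) it is negligible at the last episode $j^*$ of $J_4$. For every $j\in J_4$, the definition of $X'$ gives $\nu_{j,h+1}\ge\frac{nN}{2K}\lambda_{j^*}$. This proves \eqref{eq:leak}.

\step{Step 6: proof of $(\mathrm B_h)$ and of the theorem.}
Let $n'=n\delta/(2R)$ and $\kappa=wb/(2R)$. Both are large, and so is
$$\frac{n'^2\kappa}{S}\ \ge\ R^{-O(1)}\min\Big\{n\cdot\frac{n^2w}{S},\ \Big(\frac{n^2w}{S}\Big)^2\Big\}.$$
By \eqref{eq:leak} and $(\mathrm A_{h+1})$, the quantities $\phi_{k,\kappa}(\mu\one_L)$ and $\phi_{k,\kappa}(\hmu\one_{L^c})$ are negligible. The function $j\mapsto\phi_{j,\kappa}(\mu\one_L)$ is monotone and has level $4h$. By (W1), $\phi_{k_1,\kappa}(\mu\one_L)$ is negligible too.

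The samples that define $\hmu$ are drawn from episode $k_1$ on. Given $k$, $P$ and $\cF_{k_1}$, the function $f_u=\one_L\,(V_{h+1}-g_{h+1}^{k_1,u})_+$ is fixed for each hint $u$. For fixed $u$ and fixed values of $(c_x)_{x\in X}$, Hoeffding's inequality bounds the probability of $\hmu f_u>\mu f_u+\zeta$ by $\exp(-2\zeta^2wb/H^2)$. With $u$ of size at most $\kappa$ there are $\exp(O((\kappa+w)\log S))$ such choices. So with probability at least $1-1/S$,
$$\phi_{k,\kappa}(\hmu\one_L)\le\phi_{k_1,\kappa}(\hmu\one_L)\le\phi_{k_1,\kappa}(\mu\one_L)+\zeta .$$

Let $u$ be the maximum of the best hints for $\hmu\one_L$ and for $\hmu\one_{L^c}$, and let $g=g^{k,u}$. Then $u$ is valid, its size is at most $wb/R$, and $\hmu(V_{h+1}-g_{h+1})_+$ is negligible. On the event \eqref{eq:valid}, every regular row satisfies
\begin{align*}
(P_x-q_{k,x})V&=(P_x-\hP_x)V+\hP_x(V-g)+(\hP_x-q_{k,x})g+q_{k,x}(g-V)\\
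&\le(H+1)\zeta+\hP_x(V-g)_++|(\hP_x-q_{k,x})g| .
\end{align*}
Integrating against $\rho$, and using \eqref{eq:overfit} and (S2), we obtain $(\mathrm B_h)$. This completes the induction.

The point mass at the initial state is a source of rate $K/N$. By (S3), for each $h$ there is a source $\rho_h$ of rate $n=4^{1-h}K/N$ such that $\|\rho_h-\nu_{k,h}\|_1$ is negligible. Our choice of $K$ makes $n^2/S$ large. Statement $(\mathrm B_h)$ with $w=1$ then shows that $\nu_{k,h}\Delta_k$ is negligible, and the theorem follows from \eqref{eq:regret}.
\end{proof}

\section{A prior that attains the exponent}\label{sec:lower}
We now build a problem on which the informal computation of the introduction is accurate. It uses two classical devices: combination locks \citep[see for example][]{KS93}, and the verification of a constraint by challenging one of its variables at random \citep{FRS94}.

Fix $\eta\in(0,1)$ and an integer $L$ with $2^{1-L}\le\eta/2$. For an integer $p\ge3$ and $1\le l\le L$, set
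$$d_l=2^{L-l},\qquad G_l=\Z_p^{d_l},\qquad m_l=|G_l|,\qquad A_l=16^l\Big\lfloor\frac{A}{16^Lp^4}\Big\rfloor,\qquad N_l=m_l^4A_l .$$
Note that $m_l=m_{l+1}^2$ for $l<L$. Let $\epsilon_{L+1}=1$ and $\epsilon_l=\epsilon_{l+1}/(8d_l)$.

Consider a tree with its root at depth $1$ and its leaves at depth $L+1$. A node of depth $l\le L$ has $m_l^2$ children, so there are $m_1^4/m_l^4$ nodes of depth $l$. We identify the children of such a node with the integers modulo $m_l^2$, and we join each child $v$ by an edge to $v+1,\dots,v+m_l$. This graph has $m_l^3$ edges and degree $2m_l$. The node also owns $m_l^4$ states called \emph{hubs}. Each hub has $A_l$ actions called \emph{arms}, for a total of $N_l$ arms. If $l\ge2$, the hubs are split into $m_{l-1}$ equal classes, indexed by $G_{l-1}$.

The unknown parameter $\theta$ is drawn as follows. Each arm $x$ of a node of depth $l$ receives an independent \emph{secret} $z_x$, which is a uniform function from the children of that node to $G_l$. Each leaf receives, for each $a\in\Z_p$, an independent uniform \emph{password} in $[A]^{\ell}$, where $\ell=4d_1+1$. We then go down the tree. The root has a uniformly chosen \emph{special arm}. If a node has special arm $x$, then each child $v$ gets the \emph{label} $z_x(v)$. If $v$ is not a leaf, its special arm is uniform among the arms in the class indexed by its label. Figure \ref{fig:mdp} describes the MDP associated with $\theta$.

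\begin{figure}[h!]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Start.} The agent selects a hub of the root, and then one of its arms.

\smallskip
\textbf{Arm $x$ at depth $l$.} An edge $(v,v')$ between children is drawn uniformly. The next state is the \emph{test} $(v,v',y)$, where $y=z_x(v)-z_x(v')$.

\smallskip
\textbf{Test $(v,v',y)$.} The agent may quit with reward $1-\epsilon_l$. If it continues, a coordinate $i\in[d_l]$ is drawn uniformly, and the agent then names $a\in\Z_p$. The next state is one of the two \emph{claims} $(v,i,a)$ and $(v',i,a-y_i)$, with equal probabilities.

\smallskip
\textbf{Claim $(v,i,a)$, where $v$ is not a leaf.} The agent selects a hub of $v$ whose class has $i$th coordinate $a$, and then one of its arms.

\smallskip
\textbf{Claim $(v,1,a)$, where $v$ is a leaf.} The agent faces a lock. It must play the password of $(v,a)$, and it is stopped at its first wrong action. If it opens the lock and $a$ is the label of $v$, it reaches a state that pays $1$ once.

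\smallskip
Hubs are selected by walking down known deterministic $p$-ary trees. Quitting, and every case not listed, leads to an absorbing state without reward.
\end{minipage}}
\caption{The MDP with parameter $\theta$.}\label{fig:mdp}
\end{figure}

The rewards are known, and the transitions do not depend on the stage. For a constant $C_L$, there are at most $C_Lm_1^4$ states and every trajectory is absorbed within $C_L$ steps. We take the largest $p$ with $C_Lm_1^4\le S$. Then $m_1^4=\Omega(S)$, $p=S^{\Omega(1)}$ and $p^4\le S^{\eta/2}$.

\begin{theorem}\label{th:lower}
For every $\eta\in(0,1)$ there are $H_0,S_0,c>0$ such that the following holds. If $H\ge H_0$, $S\ge S_0$ and $S^\eta\le A\le S^{1/\eta}$, then under the prior above PSRL satisfies, with any rule for ties,
$$\BR_K\ge cK\qquad\text{for all }K\le S^{3/2-\eta}A .$$
\end{theorem}

Thus the exponent in Theorem \ref{th:upper} cannot be lowered. At the end of this range the regret of PSRL exceeds the minimax rate by a factor $S^{1/4-\eta/2}$, up to logarithms.
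\medskip

\begin{proof}
The argument has four steps. We show that with high probability no lock is opened in the first $S^{3/2-\eta}A$ episodes. Constants depend only on $\eta$.

\step{Step 1: the optimal policy.}
A test $(v,v',y)$ is \emph{true} if $y$ is the label of $v$ minus the label of $v'$. A claim $(v,i,a)$ is \emph{true} if the $i$th coordinate of the label of $v$ is $a$. The \emph{honest policy} of $\theta$ pulls special arms, continues at true tests, quits at false tests, names true coordinates, and plays the passwords. In the MDP $\theta$ it earns $1$, which is the largest possible total reward.

Call $\theta$ \emph{separated} if any two arms of the same node produce different tests on at least half of the edges. For two distinct arms, $z_x-z_{x'}$ is uniform, so they agree on an expected fraction $1/m_l\le1/3$ of the edges. Changing one value of $z_x-z_{x'}$ affects at most $2m_l$ edges. By McDiarmid's inequality they agree on more than half of the edges with probability at most $\exp(-m_l^2/72)$. So $\theta$ is separated except with probability $S^{O(1)}e^{-\Omega(p)}$.

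Let $\theta$ be separated. We check by backward induction on $l$ that a false claim at depth $l+1$ has value at most $1-\epsilon_{l+1}/2$, and that quitting is the only optimal action at a false test of depth $l$. A false claim at a leaf has value $0$. Continuing at a false test of depth $l$ leads to a false claim with probability at least $1/(2d_l)$, whatever the agent names. It is therefore worth at most $1-\epsilon_{l+1}/(4d_l)<1-\epsilon_l$. By separation, every arm of depth $l$ that is not special is then worth at most $1-\epsilon_l/2$. A false claim at depth $l$ gives access only to such arms, which completes the induction. These strict inequalities show that the policy computed by backward induction acts as the honest policy, at every state that the latter can reach in any MDP of the family.

Consider the \emph{honest agent}, which in each episode draws $\theta'$ from the posterior and follows the honest policy of $\theta'$. Each posterior sample has the prior as its marginal law. Over $S^{O(1)}$ episodes, PSRL and the honest agent can therefore be coupled to coincide with probability $1-o(1)$. We study the honest agent from now on.

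\step{Step 2: the posterior before a lock is opened.}
Let $\tau$ be the first episode in which a lock is opened. Until that moment, the observations reveal only differences $z_x(v)-z_x(v')$ and facts about the passwords. Under the posterior the secrets are thus independent, and each $z_x$ is uniform among the functions with the observed differences. Given the secrets, the special arms and labels have the same law as under the prior.

We say that a node is \emph{entered} when the agent reaches one of its claims, and that the root is entered in every episode. A draw of an edge by an arm $x$ is \emph{redundant} if its endpoints are already connected by the edges that $x$ drew earlier. Two facts hold in every episode up to and including $\tau$.
\begin{itemize}
\item[(i)] \emph{Given the previous episodes, and given that a node $v$ of depth at most $L$ is entered, the arm pulled at $v$ is uniform.}

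This is clear for the root. For another node, the event that it is entered depends on $\theta'$ only through the special arms of its strict ancestors and the differences of the secrets. The posterior law of each secret is invariant under adding a constant. So the label of $v$ in $\theta'$ is uniform and independent of this event, and the same holds for its special arm.

\item[(ii)] \emph{After a draw at depth $l$ that is not redundant, the agent continues with conditional probability $1/m_l$.}

Indeed, given $\theta'$, the past observations and the edge, the difference $y$ is uniform on $G_l$. Exactly one of its values makes the test true for $\theta'$.
\end{itemize}

\step{Step 3: the number of entries in a child.}
Fix a node of depth $l\le L$, write $m=m_l$, and let $T_l=N_lm^2/16$. Consider its first $T_l$ entries in episodes up to $\tau$. We use Chernoff's bound in the following form: in at most $T$ trials, each with conditional probability of success at most $\alpha$, there are more than $2\alpha T$ successes with probability at most $e^{-\alpha T/3}$. By (i), each arm is pulled at most $m^2/8$ times, except with probability $N_le^{-m^2/48}$.

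Fix a child $v$. A fraction $2/m^2$ of the edges contain $v$. By (ii), each entry has probability at most $2/m^3$ of producing a draw that contains $v$, is not redundant, and is followed by continuing. Except with probability $e^{-\Omega(p)}$, this happens at most $4T_l/m^3=N_l/(4m)$ times.

To count redundant draws, generate in advance the first $\lfloor m^2/8\rfloor$ edges of every arm. These are independent and uniform. For one arm, any $t$ given edges all appear with probability at most $(8m)^{-t}$. Two given children are joined by at most $(2m)^{t-1}$ simple paths of length $t$. So, given its edge, a draw is redundant with probability at most
$$\sum_{t\ge1}(2m)^{t-1}(8m)^{-t}=\frac1{6m}.$$
The expected number of redundant draws that contain $v$ is then at most $N_l\cdot\frac{m^2}8\cdot\frac2{m^2}\cdot\frac1{6m}=\frac{N_l}{24m}$. The arms contribute independent amounts in $[0,m^2/8]$. By Chernoff's bound the total exceeds $N_l/(12m)$ with probability at most $\exp(-N_l/(9m^3))\le e^{-p/9}$.

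We take a union bound over nodes and children. With probability $1-o(1)$, for every node of every depth $l\le L$, the entries considered above cause at most
$$\frac{N_l}{4m_l}+\frac{N_l}{12m_l}\le m_l^3A_l$$
entries in each child. For $l<L$ the right side equals $T_{l+1}$. For $l=L$ it equals $p^3A_L\le A/p$. By induction on the depth, every leaf is then entered at most $A/p$ times in the first $\min\{\tau,T_1\}$ episodes.

\step{Step 4: the locks stay closed.}
Consider one lock, and fix all sources of randomness except its password, including the internal randomness of the agent. If the lock is opened, record for each of its $\ell$ positions the number of failures before that position is first passed. Two different passwords give different records. Indeed, let $i$ be the first position where they differ. The two runs agree until one of the two correct actions is played at position $i$, and then one run passes while the other fails. If the lock is opened within $A/p$ attempts, each recorded number lies in $\{0,\dots,\lfloor A/p\rfloor-1\}$. So this happens for at most $(A/p)^\ell$ passwords, that is, with probability at most $p^{-\ell}$.

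There are at most $m_1^4=p^{\ell-1}$ locks. Together with Step 3 this gives $\P(\tau\le T_1)=o(1)$. An episode in which no lock is opened earns at most $1-\epsilon_1$, and no episode earns more than the optimal value $1$. Hence $\BR_K\ge\epsilon_1K/2$ for all $K\le T_1$, once $S$ is sufficiently large. Finally,
$$T_1=\frac{m_1^6A_1}{16}=\Omega\Big(\frac{S^{3/2}A}{p^4}\Big)=\Omega\big(S^{3/2-\eta/2}A\big),$$
which exceeds $S^{3/2-\eta}A$ for sufficiently large $S$.
\end{proof}

\end{document}
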